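\documentclass[]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Optimal Non-Local Bayesian Differential Privacy\\ over Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian differential privacy (BDP) protects each entry of a correlated database from adversaries who know any subset of the other entries. Chakrabarti, Gao, Saraf, Schoenebeck and Yu studied independent noise on a binary Markov chain that switches state at rate $\theta$. Their mechanism must flip an $\Omega(\min\{1,e^{-\eps}/\theta^2\})$ fraction of the bits. We determine the optimal noise over \emph{all} $\eps$-BDP mechanisms. It is
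$\Theta\big(e^{-\eps}(1+\min\{\eps,\ln(1/\theta)\})^2\big)$,
and we obtain the exact leading constant as $\eps$ and $1/\theta$ grow at arbitrary relative rates. For very strongly correlated data the optimum is $(\frac12+o(1))\eps^2e^{-\eps}$, whereas every local mechanism has error $\Omega(e^{-\eps/4}/\eps)$, even after post-processing. We also find the exact leading constant, as $\eps\to\infty$, for every fixed finite-state chain with positive transition probabilities.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits the effect of changing one record while all the others stay fixed. In a time series, neighboring records usually agree, and an adversary can combine their noisy copies to learn about any one of them. Bayesian differential privacy \cite{yang}, a member of the Pufferfish family \cite{pufferfish}, accounts for this. It requires the output to be nearly equally likely under any two values of a record, whichever other records the adversary knows, with the unknown records drawn from the data model.

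Suppose that we want to publish a sanitized copy of the whole series. For independent bits, randomized response changes about an $e^{-\eps}$ fraction of them. Chakrabarti, Gao, Saraf, Schoenebeck and Yu \cite{cgssy} analyzed randomized response on a binary Markov chain with switching rate $\theta$. Their main theorem implies that the noise grows by a factor of order at least $\theta^{-2}$, until it reaches a constant. They found no gain from a family of Markovian noise sequences, and asked whether other non-local mechanisms do better and what happens on larger state spaces. We show that nearly all of this factor is a cost of locality. The cost of correlation itself is a squared logarithm, and it stays bounded as $\theta\to0$.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, gives the least noise of any $\eps$-BDP mechanism, with the data model and noise measure of \cite{cgssy}. The leading term is $e^{-\eps}$ times the area of
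\[
\{(s,t)\in[0,\ln(1/\theta)]^2:\ s+t\le\eps\},
\]
and the error term is uniform in $\theta$ and $\eps$. The mechanism perturbs the times at which the chain switches. It rounds these times, and then shifts, deletes and inserts them during a left-to-right scan that steps back after every edit. The matching lower bound places no restriction on the mechanism.

The same scan and lower bound give the sharp constant for any fixed finite-state chain with positive transitions (Theorem~\ref{thm:finite}). Finally, on strongly correlated data, local mechanisms lose a factor of four in the exponent. This holds even with position-dependent channels, arbitrary finite output alphabets and optimal decoding (Theorem~\ref{thm:local}).

Our mechanism needs a curator who sees the series, which is natural when the series belongs to one person. The results are asymptotic, and we have not optimized the constants in the error terms.

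\subsection{Related Work}

The closest work is \cite{cgssy}. A second approach derives BDP from DP with a smaller budget. Zhao, Zhang and Poor \cite{zhao} give general reductions of this kind. Lange, Guerra-Balboa, Parra-Arnau and Strufe \cite{lange} show that $\eps$-DP implies $(\eps+4\ln\gamma)$-BDP on a stationary chain, where $\gamma$ is the ratio of the largest transition probability to the smallest. Ghosh and Kleinberg \cite{gk} compute the worst inferential leakage of a DP mechanism under positively affiliated priors. These results bound the leakage of every DP mechanism. We look for the most accurate BDP mechanism.

Song, Wang and Chaudhuri \cite{song} calibrate the noise on a query to the max-influence between records. A pointwise version of that quantity is used in \cite{massny}, and the conditional odds in our lower bound are closely related to it. The papers \cite{massny,forgotten,ye} release a Markov chain while protecting one designated record or the past. Benvenuti and Hale \cite{bh} privatize trajectories under an adjacency-based form of DP.

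Our scan is motivated by the combinatorics of partially commuting operations, or heaps of pieces \cite{cf,viennot}. Its habit of revisiting the neighborhood of an edit also resembles Moser--Tardos resampling \cite{mt}. The proofs do not use results from these works.

\smallskip\noindent\textbf{Roadmap} Section 2 fixes the model. Section 3 presents the mechanism and the theorems, and reduces the main theorem to five lemmas. Section 4 compares our bounds with earlier ones. The appendix contains the full proofs.

\section{Preliminaries}

\subsection{Markov Chains}

Let $X=(X_1,\dots,X_n)$ be a stationary Markov chain on a finite set $\Omega$, with positive transition matrix $P$ and stationary distribution $\pi$. Write $\mu(x)=\Pr[X=x]$. Unless stated otherwise, $\Omega=\{0,1\}$ and
\[
P=\begin{bmatrix}1-q&q\\ r&1-r\end{bmatrix},\quad q,r\in(0,\tfrac12),\qquad
\theta=\sqrt{qr},\quad L=\ln\frac1\theta,\quad \ell=1+\min\{\eps,L\}.
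\]
Constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on an upper bound for $\max\{q/r,r/q\}$. For symmetric chains they are absolute.

For $i\notin K$, the \emph{prior odds} of a value $s$ against $x_i$ are
\begin{equation}\label{eq:odds}
\mathcal O_i(s\mid x,K)=\frac{\Pr[X_i=s\mid x_K]}{\Pr[X_i=x_i\mid x_K]}
=\frac{P^{i-j}(x_j,s)}{P^{i-j}(x_j,x_i)}\cdot\frac{P^{j'-i}(s,x_{j'})}{P^{j'-i}(x_i,x_{j'})}.
\end{equation}
Here $j<i<j'$ are the nearest elements of $K$. If $j$ is missing the first factor is $\pi_s/\pi_{x_i}$, and if $j'$ is missing the second is $1$.

In the binary case let $x_i=v$ and $\bar v=1-v$. By reversibility, $\mathcal O_i(\bar v\mid x,K)$ is a product of a left and a right factor, each of the form
$\varphi=\sqrt{\pi_{\bar v}/\pi_v}\,P^d(\bar v,v')/P^d(v,v')$.
Here $v'$ is the nearest known value on that side and $d$ is its distance ($d=\infty$ if there is none). We have $P^d(v,\bar v)=\pi_{\bar v}(1-(1-p)^d)$ with $p=q+r$, and $\frac{pd}{1+pd}\le1-(1-p)^d\le pd$. Hence
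\begin{equation}\label{eq:phi}
\varphi\le\frac1{\theta d}+C\ \text{ always},\qquad
\varphi\lesssim\min\{1,\theta d\}\ \text{ if }v'=v,\qquad
\varphi\ge\frac{1-C\theta d}{\theta d}\ \text{ if }v'=\bar v .
\end{equation}

\subsection{Bayesian Differential Privacy}

\begin{definition}[\cite{yang}]
A mechanism $\mathcal M$ is \emph{$\eps$-BDP} if, for all $i\in[n]$, all $K\subseteq[n]\setminus\{i\}$, all values $x_i,x_i',x_K$ and all outputs $z$,
\[
\Pr[\mathcal M(X)=z\mid x_i,x_K]\le e^\eps\Pr[\mathcal M(X)=z\mid x_i',x_K].
\]
\end{definition}

The \emph{noise} of a mechanism with output $Z\in\Omega^n$ is $\frac1n\sum_i\Pr[Z_i\ne X_i]$. Let $\delta^*(n,\eps)$ be the least noise of an $\eps$-BDP mechanism. Post-processing preserves BDP, so $\delta^*$ is also the least error with which $X$ can be reconstructed from any $\eps$-BDP release. A mechanism is \emph{local} if it passes each $X_i$ independently through its own channel with a finite output alphabet, and releases all the outputs.

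\section{Optimal Mechanisms with Correlated Noise}

Our mechanisms encode the data as a finite list of \emph{tokens}, padded on both sides with blanks. A \emph{window} $V$ consists of $k\ge3$ consecutive tokens. Each window has a finite set of \emph{moves}, determined by its contents. A move $m$ has a weight $W(m)\ge0$ and replaces $V$ by a string $V^m$ of between $k-2$ and $k+2$ tokens, leaving blanks alone. It turns the list $y$ into a list $y^m$. The weights in each window sum to at most $\eta$, where $\eta\le1/(2k+4)$.

\begin{algorithm}[h]
\KwIn{A list of tokens $y$.}
Place the window so that it ends at the $k$th blank to the left of $y$\;
\While{the window is not entirely to the right of the last non-blank token}{
With probability $1-\eta$, \emph{advance}: slide the window one token to the right\;
Otherwise \emph{fire}: choose move $m$ with probability $W(m)/\eta$, or the identity with the remaining probability, and rewrite the window. Then place the window so that it ends at the first token of the rewritten string\;
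}
\KwResult{The final list.}
\caption{Backtracking Scan}\label{alg:scan}
\end{algorithm}

Section~\ref{sec:moves} specifies tokens and moves that attain the following bound. Let $\Lambda(\eps,L)$ be the area of $\{(s,t)\in[0,L]^2:s+t\le\eps\}$.

\begin{theorem}\label{thm:main}
For all $q,r\in(0,\frac12)$, all $\eps>0$ and all $n\ge\ell/\theta$,
\[
\Lambda(\eps,L)-O(\ell\ln2\ell)\ \le\ e^{\eps}\,\delta^*(n,\eps)\ \le\ \Lambda(\eps,L)+O(\ell^{3/2}).
\]
Moreover, $\delta^*(n,\eps)\asymp\ell^2e^{-\eps}$ throughout this range.
\end{theorem}

Since $(\ell-1)^2/2\le\Lambda\le\ell^2$, both error terms are of lower order. Evaluating the area gives three regimes.

\begin{corollary}
Let $\eps\to\infty$ and $\theta\to0$ in any manner, with $q/r$ bounded above and below and $n\ge\ell/\theta$. Then
\[
\delta^*(n,\eps)=(1+o(1))\,e^{-\eps}\cdot
\begin{cases}
\eps^2/2&\text{if }\eps\le L,\\
L^2-(2L-\eps)^2/2&\text{if }L\le\eps\le2L,\\
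L^2&\text{if }\eps\ge2L.
\end{cases}
\]
\end{corollary}

To see why an area appears, suppose that the nearest sites disagreeing with $X_i$ are at distances $\alpha,\beta\le1/\theta$ on the left and right. This has probability about $\theta^2$. An adversary who knows those two sites has prior odds about $1/(\theta^2\alpha\beta)$ in favor of the wrong value of $X_i$. The output can reduce these odds by at most a factor $e^\eps$. So each pair with $\theta^2\alpha\beta\ge e^{-\eps}$ should contribute $e^{-\eps}/(\alpha\beta)$ to the noise, and these contributions add up to about $e^{-\eps}\Lambda$. The difficulty is to meet all the constraints at once without paying more.

\subsection{Rounding and Moving the Jumps}\label{sec:moves}

The mechanism has parameters $\eps$ and $\eta$, and uses constants $k$, $B$ and $C_1\ge1$, chosen in that order. Put $A=e^{-\eps}/\theta^2$. Let $D$ be the least power of two with $D\ge1/\theta$, and let $h\ge1$ be the least power of two with $h^2\ge C_1A/\eta$. We assume $e^\eps\ge C_1/\eta$, so that $h\le D$.

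\paragraph{Jump lists.}
Extend the data by $D$ sites on each side, sampled from the chain given the data. This gives a stationary chain of length $N=n+2D$, which we again call $X$. Encode it by its first bit, which is never changed, and the increasing list of its \emph{jumps}, the indices $e$ with $x_e\ne x_{e+1}$.

More generally, a \emph{jump list} is any weakly increasing list $s$ of integers in $[0,N)$. It encodes the string whose $i$th bit is $x_1+|\{j:s_j<i\}|\bmod2$. A \emph{gap} is the difference of two consecutive entries. The gaps before the first entry and after the last are infinite.

\paragraph{Rounding.}
Cut the integers into \emph{cells} $[ah,(a+1)h)$. If the cell indices of two consecutive entries differ by $d$, their gap has \emph{size}
\[
\sigma=\min\{D,\ h\,2^{\lfloor\log_2\max\{d,1\}\rfloor}\}.
\]
Infinite gaps have size $D$. Thus a gap $g$ has size $\asymp\min\{D,h+g\}$. If the gaps next to entry $j$ have sizes $\sigma^-$ and $\sigma^+$, set
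\[
\kappa_j=1/\min\{\sigma^-,\sigma^+\},\qquad w_j=\max\{1,h^2\kappa_j\}.
\]
The \emph{block} of entry $j$ is the interval $[aw_j,(a+1)w_j)$ containing it. The map $Q$ rounds every entry down to the start of its block. Since $w_j$ divides $h$, rounding preserves cells, sizes and blocks. Entries that share a cell have $w_j=h$, so rounding also preserves order.

\paragraph{Tokens.}
The tokens are the entries of a rounded list, merged in order with fixed \emph{markers} at $0,D,2D,\dots,\lceil N/D\rceil D$. A marker precedes any entries at the same position. Markers play no part in gaps or in decoding. We set $\kappa=1/D$ for markers and $\kappa=0$ for blanks, and write $\kappa(V)$ for the sum of $\kappa$ over $V$.

\paragraph{Moves.}
There is a move from $y$ to $y^*$ whenever $y=Q(s)$ and $y^*=Q(s^*)$ for jump lists $s,s^*$ related in one of the following ways. Each move has an \emph{anchor} token. Moves with the same type, direction, anchor and result are counted once.
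\begin{itemize}
\item \emph{Insertion.} Add two consecutive entries at distance at most $4h$. The anchor is the token preceding them. The weight is $Be^{-\eps}$.
\item \emph{Deletion.} Remove two consecutive entries whose gap is at most $D$ and at most twice the longer of the two neighboring gaps. The anchor is the first of them. The weight is $Be^{-\eps}$.
\item \emph{Shift.} Move one entry, the anchor, left or right by a distance between $1$ and $2D$, without passing another entry. Let $w$ and $w^*$ be the lengths of its old and new blocks. Let $\tau$ be the number of integers in the smallest interval containing both blocks. Let $u=\min\{D,h+g\}$, where $g$ is the gap of $y$ behind the moving entry, which we call the \emph{growing} gap. The weight is
\begin{equation}\label{eq:weight}
W=\frac{Aw^*}{u\tau^2}\Big(1+B\Big(\frac{w^*}{\tau}+\frac{\tau+h}{u}\Big)\Big)\mathbf 1\{\tau\le9u\}\ +\ \frac{BA\theta w^*}{\tau^2}.
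\end{equation}
\end{itemize}
The \emph{cost} of a move is the total displacement of the surviving entries between $y$ and $y^*$, plus the gap of the inserted or deleted pair, if any. It bounds the number of bits that change.

These moves are local. Apart from the edited entries, a move can change the position or the $\kappa$ of only the two neighboring entries, and only if they are within distance $O(D)$. Such a range contains $O(1)$ markers. The existence of $s$ and $s^*$ is also a local condition, because any weakly increasing choice of points in the blocks of some consecutive entries extends to a preimage of $y$. We may therefore take $k$ to be a large odd absolute constant and assign each move to the window centered at its anchor. The moves and weights of a window then depend only on its contents, and no token outside it changes its position or its $\kappa$.

The mechanism $\mathcal M_{\eps,\eta}$ extends the data, rounds its jump list, and runs Algorithm~\ref{alg:scan}. It decodes the final list and outputs the $n$ original sites.

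\subsection{Proof Outline for Theorem~\ref{thm:main}}

The proof has five parts. The first explains why the scan steps back: a scan of $y$ can imitate a scan of $y^m$ at a price of essentially $W(m)$, whatever other edits occur. We regard each firing as replacing all tokens of its window by new ones.

\begin{lemma}\label{lm:scan}
Algorithm~\ref{alg:scan} has the following properties.
\begin{enumerate}[(a)]
\item It takes at most $2(|y|+2k)$ steps in expectation.
\item Let $f(y)$ be the probability that the scan of $y$ ends in a given set of lists. For every non-blank token $t$ of $y$,
\[
f(y)\ge(1-\eta)^{k-1}\sum_{V\ni t}\ \sum_{m\text{ a move of }V}W(m)f(y^m).
\]
\item No window is visited twice. Every visited window is either a window of $y$, or one of the at most $2k+1$ windows that meet the rewritten string immediately after some firing.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:scan}. Next we check that our weights are small enough to be used in the scan. Let $d(V)=\sum_mW(m)\operatorname{cost}(m)$, summed over the moves of $V$.

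\begin{lemma}\label{lm:weights}
If $C_1$ is large enough, every window $V$ of every rounded list satisfies
\[
\sum_mW(m)\le\eta,\qquad d(V)\lesssim\ell A\,\kappa(V),\qquad\sum_mW(m)\,\kappa(V^m)\lesssim\eta\,\kappa(V).
\]
\end{lemma}

The proof is in Appendix~\ref{app:weights}. For privacy, we fix an arbitrary adversary and cover each database with $X_i=v$ by moves from databases with $X_i=\bar v$ that have the same known entries.

\begin{lemma}\label{lm:privacy}
If $B$ is large enough, $\mathcal M_{\eps,\eta}$ is $\big(\eps+(k-1)\ln\frac1{1-\eta}\big)$-BDP.
\end{lemma}

The proof is in Appendix~\ref{app:privacy}. The leading term of the noise comes from the factor $Aw^*/(u\tau^2)$ in \eqref{eq:weight}. A potential function shows that edits made on top of earlier edits contribute little.

\begin{lemma}\label{lm:noise}
There is a constant $\eta_0>0$ such that, for $\eta\le\eta_0$, the noise of $\mathcal M_{\eps,\eta}$ is at most
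$\frac Nn\,e^{-\eps}\big(\Lambda(\eps,L)+O(\ell/\eta+\eta\ell^2)\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:noise}. The last lemma is the lower bound. For the two-sided stationary chain and a set $S$ of nonzero integers, define
\[
G_S(X)=\sum_{s\ne X_0}\ \sup_{K\subseteq S\text{ finite}}\mathcal O_0(s\mid X,K).
\]

\begin{lemma}\label{lm:lower}
For any finite $\Omega$, any $S\subseteq[-R,R]\setminus\{0\}$ and any $H>0$,
\begin{equation}\label{eq:lower}
\delta^*(n,\eps)\ge\Big(1-\frac{2R}n\Big)\frac{\E\min\{G_S,H\}}{e^\eps+H(|S|+1)}.
\end{equation}
In the binary case with $n\ge\ell/\theta$, this gives $e^\eps\delta^*(n,\eps)\ge\Lambda(\eps,L)-O(\ell\ln2\ell)$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eta_0\ell^{-1/2}$ and $\eps'=\eps-(k-1)\ln\frac1{1-\eta}$. If $\eps$ exceeds a suitable constant, then $e^{\eps'}\ge C_1/\eta$, and $\mathcal M_{\eps',\eta}$ is $\eps$-BDP by Lemma~\ref{lm:privacy}. We have $e^{-\eps'}=(1+O(\eta))e^{-\eps}$ and $N/n\le1+4/\ell$, and both $\Lambda$ and $\ell$ are nondecreasing in $\eps$. So Lemma~\ref{lm:noise} gives the upper bound. For bounded $\eps$ a constant output suffices.

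The lower bound is Lemma~\ref{lm:lower}. It gives $\delta^*\gtrsim\ell^2e^{-\eps}$ when $\ell$ is large. For bounded $\ell$, use \eqref{eq:lower} with $S=\emptyset$, $R=0$ and $H=1$.
\end{proof}

\subsection{Arbitrary Finite State Spaces}

When the chain is fixed and $\eps$ grows, single-site moves are enough, and the lower bound \eqref{eq:lower} is sharp on any state space. The chain need not be lazy or reversible.

\begin{theorem}\label{thm:finite}
Let $P$ be a positive transition matrix on a finite set, and let $G(P)=\E\,G_{\mathbb Z\setminus\{0\}}(X)$. For all $\eps\ge1$ and $n\ge1$,
\[
e^\eps\delta^*(n,\eps)=G(P)+O_P\big(\eps e^{-\eps}+\eps/n\big).
\]
For the symmetric binary chain with $q=r=\theta<\frac12$,
\[
G(P)=\Big(\sum_{d\ge1}\theta(1-\theta)^{d-1}\,\frac{1+(1-2\theta)^d}{1-(1-2\theta)^d}\Big)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\subsection{Can a Better Local Mechanism Catch Up?}

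One could try to improve randomized response by subsampling, by varying the noise along the chain, or by decoding the output. On strongly correlated data, none of these comes close to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:local}
There is $c>0$ such that the following holds for $\eps\ge1$, $\theta\le ce^{-\eps/4}/\eps$ and $n\ge1/\theta$. Every estimate of $X$ computed from the output of a local $\eps$-BDP mechanism has noise at least $ce^{-\eps/4}/\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:local}.

\section{Comparison to Previous BDP Results}

Consider a long symmetric chain, and randomized response with flip probability $\rho$. By \cite[Theorem 1 and Corollary 2]{cgssy}, the largest likelihood ratio for an adversary with $K=\emptyset$ tends, as $n\to\infty$, to
\[
\frac{1-\rho}{\rho}\left(\frac{\sqrt{\theta^2+(1-2\theta)(1-2\rho)^2}+(1-\theta)(1-2\rho)}{2\theta(1-\rho)}\right)^{2}
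\ \ge\ \frac{(1-\theta)^2(1-2\rho)^2}{\theta^2\rho(1-\rho)}.
\]
So $\eps$-BDP requires $\rho\ge\min\{\frac14,\frac{e^{-\eps}}{16\theta^2}\}$. The reduction of \cite{lange} certifies $\rho\asymp\min\{1,e^{-\eps}\theta^{-4}\}$. Theorem~\ref{thm:main} replaces these powers of $1/\theta$ by $\ell^2$.

For a numerical example, fix $\theta=0.1$ and let $\eps\to\infty$. The display above forces $\rho\ge(81-o(1))e^{-\eps}$. By Theorem~\ref{thm:finite}, the optimal constant is $G(P)\approx6.7$.

This comparison is generous to randomized response, because $K=\emptyset$ is not always the worst case, contrary to \cite[Theorem 2]{cgssy}. Take $K=\{i-2,i+2\}$, $x_K=(1,1)$ and the all-zero output. As $\rho\to0$, the likelihood ratio for $X_i=0$ against $X_i=1$ is asymptotic to
\[
\frac1\rho\left(\frac{\Pr[X_{i-1}=0\mid X_{i-2}=1,X_i=0]}{\Pr[X_{i-1}=0\mid X_{i-2}=1,X_i=1]}\right)^2
=\frac1\rho\left(\frac{\theta^2+(1-\theta)^2}{2\theta^2}\right)^2 .
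\]
At $\theta=0.1$ this is $1681/\rho$, against $81/\rho$ for $K=\emptyset$. For this reason our privacy proofs treat every $K$ and $x_K$ directly.

\section{Conclusion}

We determined the optimal noise for releasing a binary Markov chain under BDP, and showed that on strongly correlated data it is far below what local mechanisms allow. Several questions remain. For bounded $\eps$ we know the optimum only up to a constant factor, and a version tuned to small budgets would be useful in practice. Our error terms depend on the asymmetry $q/r$ in Theorem~\ref{thm:main}, and on $P$ in Theorem~\ref{thm:finite}. It would be interesting to know whether \eqref{eq:lower} is uniformly tight over all chains, and whether the scan extends to trees and other Markov random fields.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lm:scan}}\label{app:scan}
\begin{proof}
(a) Consider the number of advances still needed to finish. It starts below $|y|+2k$. An advance lowers it by one, and a firing raises it by at most $k+1$. Its drift is at most $-1+\eta(k+2)\le-\frac12$, which gives the claim.

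(b) Fix $V\ni t$ and a move $m$ of $V$. Write $y=UVU'$ and $y^m=UV^mU'$. Run both scans with the same random choices until the window first ends at the first token of $V$, respectively $V^m$. The right end of the window reaches unseen tokens only by advancing, so this happens almost surely. Before then, both scans have read only $U$ and its rewritings. The two lists are therefore $\tilde UVU'$ and $\tilde UV^mU'$, with the same $\tilde U$.

With probability $(1-\eta)^{k-1}W(m)$, the scan of $y$ now advances $k-1$ times and fires $m$. Call this event $\mathcal E_{V,m}$. When it occurs, the two scans have the same list and the same window. So the probability that $\mathcal E_{V,m}$ occurs and the scan of $y$ ends in the given set is $(1-\eta)^{k-1}W(m)f(y^m)$. On $\mathcal E_{V,m}$, the first firing whose window contains $t$ is $(V,m)$. Hence these events are disjoint, and we may add their probabilities.

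(c) A window that fires is destroyed. Suppose instead that the scan advances from a window with last token $t$. To return, the right end of the window must move back to $t$ or beyond. This requires a firing whose window contains $t$, which destroys $t$. So no window is visited twice.

If a visited window contains a new token, take the latest firing that created one of its tokens. Firings replace tokens by nonempty strings, so the tokens of this window were already consecutive just after that firing. For the same reason, a window with no new token is a window of $y$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:weights}}\label{app:weights}
\begin{proof}
We first count the possible results of a move. If the block of an unedited entry does not shrink, its new rounded position is determined by the old one. If the block shrinks by a factor $F$, there are at most $F$ possibilities. Here $F$ is at most the factor by which the size of an adjacent gap grows.

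\emph{Shifts.} Fix the anchor $j$ and the direction. The new block length $w^*$ depends only on the destination cell, so distinct destination blocks are disjoint. Say that a shift has \emph{scale} $T$, a power of two, if $T\le\tau<2T$. The destination blocks at scale $T$ have total length at most $2T$. Only the entry at the far end of the growing gap can have its block shrink, so each destination block accounts for $O(1+T/u)$ moves. Since $w^*\le\tau\le4D$ and $h\le u\le D$, \eqref{eq:weight} gives
\begin{equation}\label{eq:scale}
\sum_{\text{scale }T}W\ \lesssim\ \frac A{uT}+\frac{A\theta}T\Big(1+\frac Tu\Big)\ \lesssim\ \frac A{uT}\ \lesssim\ \frac{A\kappa_j}T .
\end{equation}
The scales lie in $[w,4D]$, and $w\ge\max\{1,A/D\}$, so there are $O(\ell)$ of them.

If the block of a neighbor changes, the longer of its two blocks is dictated by the gap it shares with $j$. That block therefore has length at most $\max\{w,w^*\}$. Hence
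\begin{equation}\label{eq:cost}
\operatorname{cost}\le\tau+2\max\{w,w^*\}\le3\tau .
\end{equation}
Summing \eqref{eq:scale} over scales, shifts have total weight $O(A\kappa_j/w)=O(A/h^2)$, and they contribute $O(\ell A\kappa_j)$ to $d(V)$. Those with $\tau>h$ have total weight $O(A\kappa_j/h)$.

\emph{Deletions.} The merged gap is at most four times the longer neighboring gap. So the neighbor on the longer side has $O(1)$ possible new positions, and the other has $O(D\kappa(V))$. Each deletion has weight $O(A/D^2)$ and cost $O(D)$.

\emph{Insertions.} Because of the markers, there are $O(D/h)$ choices for the cells of the new entries. Their blocks have length $\asymp h$, and no old block shrinks. So there are $O(D/h)$ insertions, each with weight $O(A/D^2)$ and cost $O(h)$.

A window that has moves satisfies $1/D\le\kappa(V)\le k/h$. Thus deletions and insertions have total weight $O(A\kappa(V)/h)$, and they contribute $O(A\kappa(V))$ to $d(V)$. This proves the second claim. The total weight is $O(A/h^2)=O(\eta/C_1)$, with a constant independent of $C_1$, which proves the first.

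For the third claim, a shift with $\tau\le h$ moves its anchor by at most one cell. It changes each size by a factor of at most two, so $\kappa(V^m)\le2\kappa(V)$. All other moves have total weight $O(A\kappa(V)/h)$ and satisfy $\kappa(V^m)\le(k+2)/h$. Since $A/h^2\le\eta$, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:privacy}}\label{app:privacy}
\begin{proof}
In this proof, unnamed constants do not depend on $B$, $C_1$ or $\eta$. Work with the extended chain, and fix $i$, $K$, $x_K$, a bit $v$ and an output $z$. Note that $D<i\le N-D$. Let $\mathcal X$ and $\mathcal X'$ be the sets of strings that agree with $x_K$ and have $v$, respectively $\bar v$, at site $i$. Let $\mathcal O=\mu(\mathcal X')/\mu(\mathcal X)$. Write $Qx$ for the rounded encoding of $x$, and $f(y)$ for the probability of output $z$ when the scan starts from $y$. We must show that
\begin{equation}\label{eq:goal}
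\mathcal O\sum_{x\in\mathcal X}\mu(x)f(Qx)\le e^\eps(1-\eta)^{1-k}\sum_{x'\in\mathcal X'}\mu(x')f(Qx').
\end{equation}

To each $x\in\mathcal X$ we assign a number $M(x)$ and a set of \emph{sources} $x'\in\mathcal X'$, each with a move $m$ from $Qx'$ to $Qx$. The assignment will have three properties.
\begin{enumerate}[(i)]
\item Each pair $(x',m)$ used by $x$ is used by at most $M(x)$ members of $\mathcal X$.
\item The sources of $x$ satisfy $\sum_{x'}W(m)\,\mu(x')/\mu(x)\ge e^{-\eps}M(x)\,\mathcal O$.
\item For each $x'$, the windows of all the moves used at $x'$ share a non-blank token.
\end{enumerate}
By (ii) and (i), the left side of \eqref{eq:goal} is at most $e^\eps\sum_{x'}\mu(x')\sum_mW(m)f((Qx')^m)$, where $m$ ranges over the moves used at $x'$. Then (iii) and Lemma~\ref{lm:scan}(b) give \eqref{eq:goal}.

Let $\lambda$ and $\nu$ be the distances from $i$ to $K$ on the left and right, each capped at $D$. Every source will differ from $x$ only strictly between $i-\lambda$ and $i+\nu$. It therefore agrees with $x$ on $K$ and on the first bit.

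Given $x\in\mathcal X$, let $\alpha,\beta\in[1,\infty]$ be the distances from $i$ to the nearest sites with value $\bar v$ on the left and right. The run containing $i$ is bounded by the jumps $a=i-\alpha$ and $b=i+\beta-1$. By \eqref{eq:phi}, the left factor of $\mathcal O$ is always at most $1/(\theta\lambda)+C\lesssim1/(\theta\lambda)$. If $\alpha>\lambda$ it is $O(\theta\lambda)$, because then either $\lambda=D$ or the nearest known value is $v$. The same holds on the right.

Shifting a jump by $t\le2D$ multiplies $\mu$ by $((1-q)/(1-r))^{\pm t}\ge e^{-C\theta t}$. Inserting a run of length $O(D)$ in the interior of another run multiplies $\mu$ by a factor $\asymp\theta^2$. The estimates below use rounding only through the blocks, and through the fact that it moves an entry by less than $h$. They are thus symmetric between left and right, and we omit the mirror images of Cases 2--4.

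\medskip\noindent\emph{Case 1: $\alpha>\lambda$ and $\beta>\nu$.}
The sources are obtained by adding jumps $a'\in[i-\lceil\lambda/2\rceil,i-1]$ and $b'\in[i,i+\lceil\nu/2\rceil-1]$. Their gap is at most $\max\{\lambda,\nu\}$, and the neighboring gaps exceed $\lambda/2$ and $\nu/2$. So a deletion leads from $Qx'$ to $Qx$. The source determines $x$, and we take $M(x)=1$. There are at least $\lambda\nu/4$ sources, so the left side of (ii) is at least $cBe^{-\eps}\theta^2\lambda\nu$. Since $\mathcal O\lesssim\theta^2\lambda\nu$, (ii) holds for large $B$.

\medskip\noindent\emph{Case 2: $\alpha\le\lambda$ and $\beta>\nu$.}
The sources are obtained by moving the jump $a$ to $a+t$, for $\alpha\le t<\alpha+\nu$. The move is the left shift that undoes this, and $w^*$ is the block length of $a$ in $x$. Given $x'$ and a left shift, $x$ is determined by $a$, which lies both in the destination block and in $[i-\lambda,i-1]$. So we may take $M(x)=\min\{w^*,\lambda\}$. With $\bar\alpha=\max\{\alpha,w^*\}$,
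\begin{equation}\label{eq:mult}
M(x)/\lambda=w^*/\max\{w^*,\lambda\}\le w^*/\bar\alpha .
\end{equation}
We have $\tau\le t+w+w^*\lesssim t+w^*$, because $w\le t$ if $t\ge h$, and $w\le2w^*$ otherwise. By the last term of \eqref{eq:weight}, the left side of (ii) is at least
\[
cBA\theta w^*\sum_{t=\alpha}^{\alpha+\nu-1}\frac1{(t+w^*)^2}
\ \ge\ \frac{cBA\theta w^*\nu}{(\alpha+w^*)(\alpha+w^*+\nu)}
\ \gtrsim\ Be^{-\eps}\,\frac{w^*\nu}{\bar\alpha}.
\]
The last step uses $\alpha+w^*+\nu\le3D$. Since $\mathcal O\lesssim\nu/\lambda$, \eqref{eq:mult} gives (ii) for large $B$.

\medskip\noindent\emph{Case 3: $\alpha\le\lambda$, $\beta\le\nu$ and $\alpha\le\beta\le2h$.}
The only source is $x$ with the jumps $a$ and $b$ removed, and the move is an insertion. Given $x'$, the string $x$ is determined by $(\alpha,\beta)$, so we take $M(x)=\lambda\nu$. The left side of (ii) is at least $cBe^{-\eps}/\theta^2$. Since $\mathcal O\lesssim1/(\theta^2\lambda\nu)$, (ii) holds for large $B$.

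\medskip\noindent\emph{Case 4: $\alpha\le\lambda$, $\beta\le\nu$, $\alpha\le\beta$ and $\beta>2h$.}
This case determines the leading constant. The sources are obtained by moving $a$ to $a+t$, for $\alpha\le t<\alpha+\lceil\beta/2\rceil$. Define the move, $M(x)$ and $\bar\alpha$ as in Case 2. The count made there covers both cases together, so (i) holds. Note that $\bar\alpha\le\beta\le D$, and put
\[
\Delta=\frac{w^*}{\bar\alpha}+\frac{\bar\alpha+h}\beta+\theta\beta\ \le\ 5 .
\]
By \eqref{eq:phi} and \eqref{eq:mult},
\begin{equation}\label{eq:need}
e^{-\eps}M(x)\,\mathcal O\le Aw^*\Big(\frac1{\bar\alpha}+C\theta\Big)\Big(\frac1\beta+C\theta\Big)\le\frac{Aw^*}{\bar\alpha\beta}(1+C\Delta).
\end{equation}

In a source, the growing gap lies in $[\beta/3,\beta]$ before rounding, so $\beta/3\le u\le\beta+2h$. In $x$ that gap is at most $2\beta$, and the other gap next to $a$ is no longer than in the source. Hence $w\lesssim w^*$ and $\tau\le t+Cw^*$. Also $\tau\le t+2h\le3\beta\le9u$, so the indicator in \eqref{eq:weight} equals one. The terms of \eqref{eq:weight} that do not involve $B$ sum to at least
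\[
\frac{Aw^*}{\beta+2h}\sum_t\frac1{(t+Cw^*)^2}
\ \ge\ \frac{Aw^*}{\beta+2h}\Big(\frac1{\alpha+Cw^*}-\frac2\beta\Big)
\ \ge\ \frac{Aw^*}{\bar\alpha\beta}(1-C'\Delta).
\]
For the first $\lceil\bar\alpha/2\rceil$ values of $t$ we have $\tau\asymp\bar\alpha$ and $u\asymp\beta$. For each of these, the terms involving $B$ add up to at least $cB\Delta\,Aw^*/(\bar\alpha^2\beta)$. Finally, $\mu(x')/\mu(x)\ge e^{-C\Delta}$. So the left side of (ii) is at least
\[
\frac{Aw^*}{\bar\alpha\beta}\,e^{-C\Delta}\big(1+(cB/2-C')\Delta\big).
\]
Since $\Delta\le5$, this exceeds the bound \eqref{eq:need} when $B$ is a large constant.

\medskip
It remains to check (iii). In every case the anchor lies within distance $O(D)$ of $i$. It is either a marker or one of the two jumps that bound the run of $x'$ containing $i$. These anchors are $O(1)$ tokens apart, so for large $k$ each of their windows contains all of them.
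\end{proof}

\subsection{Proof of Lemma~\ref{lm:noise}}\label{app:noise}
\begin{proof}
Let $y=QX$. We bound separately the cost of rounding, the cost incurred in windows that contain new tokens, and the cost incurred in windows of $y$.

For a gap $g$ of $X$, put $\hat g=\min\{D,\max\{h,g\}\}$. The corresponding quantity $u$ in $y$ satisfies $\hat g\le u\le\hat g+2h$. The expected number of gaps of any given finite length is at most $N(\pi_1rq+\pi_0qr)=N\theta^2$. The expected number of jumps is at most $N\theta\le N\theta^2D$. So for $F\ge0$, summing over all jumps and both adjacent gaps,
\begin{equation}\label{eq:gaps}
\E\sum_{j,\pm}F(\hat g_j^\pm)\le2N\theta^2\Big(hF(h)+\sum_{g=h}^DF(g)+DF(D)\Big).
\end{equation}
Since $h\ge\max\{1,\sqrt A\}$, we have $\ln(D/h)\lesssim\ell$. Taking $F(g)=1/g$ and adding the markers gives
\begin{equation}\label{eq:kappa}
\E\,\kappa(y)\lesssim N\theta^2\ell .
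\end{equation}

\emph{Rounding.} If $h=1$, rounding changes nothing. Otherwise $h^2\lesssim A/\eta$, and rounding changes at most $h^2\kappa(y)$ bits. By \eqref{eq:kappa} and $A\theta^2=e^{-\eps}$, this is $O(Ne^{-\eps}\ell/\eta)$ in expectation.

\emph{Windows with new tokens.} At each step, number the current tokens from left to right, and let $I$ be $k$ plus the index of the last token of the window. Define
\[
\Psi=\sum_j\min\{1,2^{j-I}\}\kappa_j,\qquad\Gamma=\sum_{j\le I}2^{j-I}\kappa_j .
\]
The tokens within $k$ places of the window have total $\kappa$ at most $2^{3k}\Gamma$. An advance lowers $\Psi$ by $\Gamma/2$. A firing raises $\Psi$ by at most $2^k\Gamma$ plus the $\kappa$ of the rewritten string. By the third claim of Lemma~\ref{lm:weights}, the drift of $\Psi$ is at most $-(1-\eta)\Gamma/2+C\eta\Gamma$. This is at most $-\Gamma/4$ for small $\eta_0$. Since $0\le\Psi$ and initially $\Psi\le\kappa(y)$,
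\[
\E\Big[\sum_{\text{steps}}\Gamma\ \Big|\ y\Big]\le4\kappa(y).
\]
By Lemma~\ref{lm:scan}(c), the expected cost in windows with new tokens is at most the expected sum, over all firings, of $d(V)$ for the at most $2k+1$ windows $V$ that meet the rewritten string. By the second and third claims of Lemma~\ref{lm:weights}, each step adds $O(\ell A\cdot\eta\Gamma)$ to this sum in conditional expectation. By \eqref{eq:kappa}, the total is $O(Ne^{-\eps}\eta\ell^2)$.

\emph{Windows of $y$.} Each is visited at most once, so it remains to prove that
\begin{equation}\label{eq:first}
\E\sum_{V\text{ in }y}d(V)\le Ne^{-\eps}\big(\Lambda(\eps,L)+O(\ell)\big).
\end{equation}
Call a quantity \emph{minor} if its expected total is $O(Ne^{-\eps}\ell)$. By Appendix~\ref{app:weights}, insertions and deletions contribute $O(A\kappa(V))$ per window, which is minor by \eqref{eq:kappa}.

Now fix the anchor and direction of a shift. By \eqref{eq:gaps}, each of $A/u$, $A\ell h/u^2$ and $A\theta\ell$ is minor. At scale $T$, the last term of \eqref{eq:weight} contributes $O(A\theta(1+T/u))$ to $d(V)$. Its sum over scales is $O(A\theta\ell+A/u)$, which is minor. By \eqref{eq:cost}, the first term of \eqref{eq:weight} times the cost is at most
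\begin{equation}\label{eq:term}
\frac{Aw^*}{u\tau}\Big(1+C\Big(\frac{w+w^*}\tau+\frac{\tau+h}u\Big)\Big)\mathbf 1\{\tau\le9u\}.
\end{equation}
In this range each destination block accounts for $O(1)$ moves, so the sum of $w^*/\tau$ over the moves at one scale is $O(1)$.

We first remove the correction terms in \eqref{eq:term}. Let $g'$ be $h$ plus the shrinking gap. The anchor passes no other entry, so $\tau\lesssim g'$. If $\tau\le cg'$, the size of the shrinking gap changes by a bounded factor, and so $w^*\lesssim w$. Only $O(1)$ scales remain, and there $w^*\le\tau$. Summing over the scales $w\le T\le9u$, the corrections contribute $O((A/u)(1+\ell h/u))$, which is minor.

Next we remove repeated destination blocks. A block at scale $T$ accounts for more than one move only if the size of the growing gap changes. Then $\hat g$ is within $C(T+h)$ of a power of two, and $\hat g\gtrsim T+h$. The sum of $1/g$ over such values $g$ is $O(\sum_U(T+h)/U)=O(1)$, where $U$ ranges over powers of two with $U\gtrsim T+h$. Such a scale contributes $O(A/u)$, and there are $O(\ell)$ possible values of $T$. By \eqref{eq:gaps}, this contribution is also minor.

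What remains is the sum of $Aw^*/(u\tau)$ over distinct destination blocks with $\tau\le9u$. Number the integers $p=1,2,\dots$ in the direction of motion, starting at the trailing end of the old block. Every point $p$ of a destination block satisfies $\max\{w,p\}\le\tau$. Using $w\gtrsim\max\{1,A/u\}$, the sum is at most
\[
\frac Au\sum_{p\le9u}\frac1{\max\{w,p\}}\le\frac Au\Big(1+\ln\frac{9u}w\Big)\le\frac A{\hat g}\Big(\ln\min\{\hat g,\hat g^2/A\}+O(1)\Big).
\]
Apply \eqref{eq:gaps} with $F(g)=g^{-1}\ln\min\{g,g^2/A\}$. On $[h,D]$, the function $gF(g)$ is nonnegative, increasing and $O(\ell)$. Since $\ln A=2L-\eps$,
\[
hF(h)+\sum_{g=h}^DF(g)+DF(D)\le\int_0^L\max\{0,\min\{s,\,2s-2L+\eps\}\}\,ds+O(\ell).
\]
The integral is the area of $\{0\le t\le s\le L:s+t\ge2L-\eps\}$. By the reflection $(s,t)\mapsto(L-s,L-t)$, it equals $\Lambda(\eps,L)/2$. This proves \eqref{eq:first}. Adding the three contributions and dividing by $n$ completes the proof.
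\end{proof}

\subsection{Proof of Lemma~\ref{lm:lower}}\label{app:lower}
\begin{proof}
Let $Z$ be an $\eps$-BDP output, and let $\delta_i=\Pr[Z_i\ne X_i]$. Fix $i$ such that $J=\{i\}\cup(i+S)$ lies in $[n]$. For a pattern $z\in\Omega^J$ and a value $s\ne z_i$, choose $K\subseteq i+S$ to maximize $\mathcal O_i(s\mid z,K)$. Applying BDP to the event $Z_J=z$,
\begin{align*}
\Pr[Z_J=z,\ X_i=s]&\ge\Pr[Z_J=z,\ X_i=s,\ X_K=z_K]\\
&\ge e^{-\eps}\,\mathcal O_i(s\mid z,K)\Pr[Z_J=z,\ X_i=z_i,\ X_K=z_K]\\
&\ge e^{-\eps}\,\mathcal O_i(s\mid z,K)\Pr[Z_J=X_J=z].
\end{align*}
Sum over $z$ and $s$. With $G_S$ centered at $i$, we get
\[
e^\eps\delta_i\ge\E\big[G_S\,\mathbf 1\{Z_J=X_J\}\big]\ge\E\min\{G_S,H\}-H\sum_{j\in J}\delta_j .
\]
There are at least $n-2R$ admissible sites $i$, and summing over them gives \eqref{eq:lower}.

In the binary case, let $d_0=\lceil e^{-\eps}/\theta\rceil$ and $d_{j+1}=\lfloor(1+1/\ell)(d_j+1)\rfloor$, stopping at the first term that is at least $1/\theta$. Let $S=\{\pm d_j\}$ and $H=e^\eps/\ell^3$. Then $|S|=O(\ell^2)$, and we may take $R=3/\theta$. For an integer $\alpha\in[d_0,1/\theta]$, the least grid point $\alpha^+\ge\alpha$ satisfies $\alpha^+\le(1+1/\ell)\alpha$.

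Consider integers $1\le\alpha,\beta\le1/\theta$ with $\theta^2\alpha\beta\ge1/H$. Both are at least $d_0$. Let $\mathcal E_{\alpha,\beta}$ be the event that $X$ equals $X_0$ on $(-\alpha,\beta)$ and differs from $X_0$ throughout $[-\alpha^+,-\alpha]\cup[\beta,\beta^+]$. These events are disjoint. Since $\pi_0q^2+\pi_1r^2=\theta^2$,
\[
\Pr[\mathcal E_{\alpha,\beta}]\ge\theta^2\big(1-C\theta(\alpha+\beta)\big).
\]
On this event, \eqref{eq:phi} with $K=\{-\alpha^+,\beta^+\}$ gives
$\min\{G_S,H\}\ge(1-2/\ell-C\theta(\alpha+\beta))/(\theta^2\alpha\beta)$. Therefore
\[
\E\min\{G_S,H\}\ge\sum_{\alpha,\beta}\frac{1-2/\ell-2C\theta(\alpha+\beta)}{\alpha\beta}\ge\sum_{\alpha,\beta}\frac1{\alpha\beta}-O(\ell),
\]
where we used $\sum_{d_0\le\alpha\le1/\theta}1/\alpha\le\ell$.

The rectangle $[\ln\alpha,\ln(\alpha+1)]\times[\ln\beta,\ln(\beta+1)]$ has area at most $1/(\alpha\beta)$. These rectangles cover $\{(s,t)\in[0,L]^2:s+t\ge2L-\eps+\ln(4\ell^3)\}$, whose area is $\Lambda(\eps,L)-O(\ell\ln2\ell)$. Finally, both $R/n$ and $e^{-\eps}H(|S|+1)$ are $O(1/\ell)$, so the other factors in \eqref{eq:lower} cost only a further $O(\ell)$.
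\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\begin{proof}
Constants here depend on $P$, and we may assume that $\eps$ is large. By \eqref{eq:odds}, all prior odds are bounded. Also $P^d(s,s')/\pi_{s'}\to1$ exponentially fast. So there is an integer $R\asymp\eps$ such that discarding the elements of $K$ farther than $R$ from $i$ changes the odds by a factor of at most $1+e^{-\eps}$. The lower bound follows from \eqref{eq:lower} with $S=\{\pm1,\dots,\pm R\}$ and $H$ a large constant.

For the upper bound, use the tokens $(i,x_i)$, with $k=2R+1$ and $\eta=Ce^{-\eps}$. Suppose that $x'$ and $x$ differ only at site $i$. Give the window of $x'$ centered at $i$ a move to $x$, with weight
\[
W=(1-\eta)^{1-k}(1+e^{-\eps})\,e^{-\eps}\,\frac{\mu(x)}{\mu(x')}\max_{K\subseteq[n]\cap(i+S)}\mathcal O_i(x_i'\mid x,K).
\]
This depends only on the window. For large $\eps$ we have $\eta\le1/(2k+4)$, so $(1-\eta)^{1-k}\le2$, and the weights sum to at most $\eta$ if $C$ is large.

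Let $f(x)$ be the probability of a given output on input $x$. By Lemma~\ref{lm:scan}(b), for every $K$,
\[
\mu(x')f(x')\ge e^{-\eps}\,\mathcal O_i(x_i'\mid x,K)\,\mu(x)f(x).
\]
Summing over the coordinates outside $K\cup\{i\}$ proves $\eps$-BDP.

Every move changes one site. Averaging over $x'\sim\mu$, the windows of the input contribute at most $ne^{-\eps}G(P)(1+O(\eps e^{-\eps}))$ expected changes. By Lemma~\ref{lm:scan}(a), there are $O((n+k)\eta)$ firings in expectation. By Lemma~\ref{lm:scan}(c), all other windows then contribute $O((n+k)k\eta^2)$. Dividing by $n$ gives the upper bound.

For the symmetric binary chain, each factor of the odds is maximized by the nearest site that disagrees with $X_0$. At distance $d$, the factor equals $(1+(1-2\theta)^d)/(1-(1-2\theta)^d)$. The two distances are independent and geometric with parameter $\theta$, which gives the formula.
\end{proof}

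\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{proof}
Let $Y_j$ be the output at site $j$, and define
\[
\xi_j^v=\max_y\ln\frac{\Pr[Y_j=y\mid X_j=v]}{\Pr[Y_j=y\mid X_j=\bar v]}\in[0,\eps].
\]
For a small constant $c_1$, put $\zeta=c_1e^{-\eps/4}$, $m=\lceil4\ln(1/\zeta)\rceil+1$, $t=\lfloor\zeta/(8m\theta)\rfloor$ and $T=8mt$. If $c$ is small enough, then $t\ge4$ and $\zeta/2\le\theta T\le\zeta$. Divide the sites in $(2T,n-2T]$ into groups of $T$ consecutive sites, discarding any remainder. The groups cover at least $n/2$ sites. Divide each group into $8m$ intervals of $t$ sites. Call an interval \emph{quiet} if the sum of $\xi^0_j+\xi^1_j$ over it is at most $1$.

We claim that at least half of the intervals in each group are quiet. Otherwise, for one value of $v$, say $v=0$, some $2m$ intervals of a group each have $\sum_j\xi_j^0>\frac12$. Let $i$ be the first site of the $(m+1)$st of them. On each side of $i$, the $T$ nearest sites have $\sum_j\xi_j^0\ge2\ln(1/\zeta)$. Take $K=\{i-2T,i+2T\}$, $x_K=(1,1)$, and outputs that attain every $\xi_j^0$.

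By conditional independence, the likelihood ratio for $X_i=0$ against $X_i=1$ is at least the product of a left and a right factor. The left factor is
\[
\frac{N_0/P^{2T}(1,0)}{N_1/P^{2T}(1,1)}\gtrsim\frac{N_0}{\zeta N_1}.
\]
Here $N_v$ is a sum over paths from $1$ at site $i-2T$ to $v$ at site $i$. Each path contributes its probability times $\exp(-\sum_j\xi_j^0)$, where $j$ ranges over its interior sites with value $1$.

Consider a non-constant path counted in $N_1$. Changing its final run to zeros multiplies its probability by a factor $\asymp1/\theta$, and does not lower the exponential. This map is at most $2T$-to-one, so these paths contribute $O(\zeta N_0)$. Now compare the constant path with the paths that switch exactly once, during the first $T$ steps. The latter have total probability $\gtrsim\zeta$, and their exponentials are at least $\zeta^{-2}$ times larger. So the constant path also contributes $O(\zeta N_0)$.

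The left factor is therefore $\gtrsim\zeta^{-2}$, and by reversibility so is the right factor. Hence $e^\eps\gtrsim\zeta^{-4}=e^\eps/c_1^4$, with an implied constant independent of $c_1$. For small $c_1$ this is a contradiction, which proves the claim.

Now fix a quiet interval. With probability $\gtrsim\theta t$, exactly one of the $t+1$ transitions that touch it is a switch. Condition on this event, on $X$ outside the interval, and on $Y$. The possible positions of the switch have comparable prior probabilities, and their likelihoods differ by a factor of at most $e$. So each has posterior probability $\asymp1/t$. Two positions at distance $\lfloor t/2\rfloor$ give strings at that Hamming distance. By the triangle inequality, any estimate makes $\gtrsim t$ errors in the interval in conditional expectation. There are at least $n/(4t)$ quiet intervals, so the noise is $\gtrsim\theta t\gtrsim\zeta/m\gtrsim e^{-\eps/4}/\eps$.
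\end{proof}

\end{document}
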